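# Uniform guarantees for linear accessibility under optimal coefficient encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading every $k$-sparse input from a linear superposition of $m$ features with one linear map requires dimension $d=\Omega(\min\{m,k^2\})$. We ask whether this barrier survives when the encoder may adjust the coefficients of the active features, as in the optimal encoder baseline of Vompa (2026). For nonnegative features it does not. With the matched-filter readout, the optimal dimension is $\Theta(k^{3/2})$ for $k^{3/2}\le m\le k^2$, a range in which linear encoding needs $\Omega(m)$ dimensions. A subquadratic dimension is possible exactly when $m=o(k^3)$. If the probes may differ slightly from the feature directions, then $k^{2-\delta}$ dimensions suffice for any polynomial number of features, with $\delta>0$ depending on the degree, and one ReLU layer recovers every input exactly. All constructions preserve the support of the input and change its coefficients by an arbitrarily small relative amount in $\ell_2$.

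## 1 Introduction

The Welch bound shows that among $m\ge2d$ unit vectors in $\mathbb R^d$, the inner products have root mean square at least of order $d^{-1/2}$ (Welch, 1974). When the vectors are feature directions in superposition (Elhage et al., 2022), these inner products are cross-feature interference. A worst-case input aligns $k$ of them, so a linear readout fails once $k$ is of order $\sqrt d$. Garg et al. (2026) establish this quadratic barrier for arbitrary probes, even when a bias and an activation function follow.

Known ways around the barrier each give something up. Compressed sensing gives up the one-step readout (Candès & Tao, 2005). Retrieval embeddings allow an arbitrary vector for each input, with no requirement that it lie in the span of the active feature directions (Bangachev et al., 2026). Vompa (2026) gives up uniformity over inputs, and obtains $d=O(k\log m)$ for a fixed support.

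That paper also contains a numerical baseline that gives up none of these. Its *optimal encoder* keeps the dictionary, the support and the matched filter, and tunes only the active coefficients. It outperforms linear encoding in experiments, but its capacity is not analyzed. We ask: **in what dimension can this encoder succeed on every support?**

The answer depends on the sign of the interference. Negative interference on an inactive feature is removed by the threshold. Negative interference on an active feature can be offset by a larger coefficient. Suppose, for example, that one feature has inner product $-\omega$ with $k-1$ mutually orthogonal features. Under linear encoding its score vanishes when $(k-1)\omega=1$. Yet positive coefficients can make all $k$ scores equal to one as long as $(k-1)\omega^2<1$. A dictionary can therefore satisfy the Welch bound through rare, comparatively large negative inner products.

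We turn this observation into three results:

- We construct dictionaries with $k^2$ features in $O(k^{3/2})$ dimensions on which the optimal encoder succeeds for every input. To our knowledge, all earlier uniform guarantees in this model are quadratic in $k$.
- We prove that the exponent $3/2$ is optimal for the matched filter at any fixed relative margin, and that the quadratic barrier returns when $m$ reaches order $k^3$.
- We show that slightly untied probes break the barrier by a power of $k$ for every polynomial $m$. This separates tied from untied readouts polynomially.

## 2 Theory: coefficient encoding framework

Throughout, $2\le k\le m$ and $0<\varepsilon\le1/3$. The dictionary $A=[a_1,\dots,a_m]\in\mathbb R^{d\times m}$ has unit columns, and $G=A^\top A$. The probes are the columns $b_i$ of $B\in\mathbb R^{d\times m}$. The readout is *tied* if $B=A$. We write $J$ for the all-ones matrix, $u^\pm=\max\{\pm u,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm.

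### 2.1 Linear versus coefficient encoding

Linear encoding stores $x$ as $Ax$. Coefficient encoding stores it as $Ac$, where $c$ depends on $x$ and uses only the active features. We prove upper bounds for a strong notion of success and lower bounds for a weak one.

**Definition 1 (Accessibility).** The pair $(A,B)$ is *$(k,\varepsilon)$-accessible* if for every $k$-sparse $x\in[0,1]^m$ there is $c\ge0$, with the same support as $x$, such that
$$\|c-x\|\le\varepsilon\|x\|,\qquad \|\operatorname{ReLU}(B^\top Ac)-x\|_\infty\le\varepsilon .$$
We call $A$ accessible if $(A,A)$ is.

**Definition 2 (Separability).** For $0<\gamma<1$, the dictionary $A$ is *$(k,\gamma)$-separable* if for every nonempty $S$ with $|S|\le k$ there is $c\in\mathbb R^S$ whose scores $s=A^\top A_Sc$ satisfy
$$s_i\ge1\quad(i\in S),\qquad s_i\le1-\gamma\quad(i\notin S).$$

Definition 2 is the margin problem of Vompa (2026, Appendix C.1) with a normalization of the active scores. Some normalization is needed, because rescaling $c$ rescales the margin. The signs and sizes of the coefficients are unrestricted. An accessible dictionary is separable with $\gamma=1-\varepsilon/(1-\varepsilon)\ge1/2$.

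### 2.2 The worst case of linear encoding

If Definition 1 must hold with $c=x$, then every choice of probes requires
$$d=\Omega(\min\{m,k^2\}).\tag{1}$$
This is a standard trace argument, recalled in Appendix A.1. Garg et al. (2026) prove the stronger bound $\Omega(k^2\log(m/k)/\log k)$ for large $m$, and show that $O_\varepsilon(k^2\log m)$ dimensions suffice.

### 2.3 Tied readout

The first lemma says that negative interference can be cancelled when it is small in operator norm, even if its row sums are large.

**Lemma 1 (Negative interference).** Suppose $B^\top A=I-R+\eta J$, where $R$ has nonnegative entries, $0\le\eta\le\varepsilon/(2k)$, and $\|R_{SS}\|\le\varepsilon/2$ whenever $|S|\le k$. Then $(A,B)$ is $(k,\varepsilon)$-accessible through the encoder
$$c_S=(I-R_{SS})^{-1}x_S,\qquad S=\operatorname{supp}x .$$
Its coefficients are at most $1+2k\max_{i,j}R_{ij}$. If $\eta=0$, then $\operatorname{ReLU}(B^\top Ac)=x$.

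This is zero-forcing, as in the certificate of Fuchs (2004). It can be computed by iterating $c_S\leftarrow x_S+R_{SS}c_S$, the power-control update of Foschini & Miljanic (1993). The difficulty is to find dictionaries of low dimension to which the lemma applies.

The second lemma says that no encoder can compensate for large positive interference.

**Lemma 2 (Positive interference).** If $A$ is $(k,\gamma)$-separable, then
$$\sum_{j\in S}G_{ij}^+\le\frac1\gamma-1\qquad\text{whenever } |S|\le k,\ i\notin S .$$

**Theorem 1 (Sufficient dimension).** There is a $(k,\varepsilon)$-accessible dictionary with $m$ features in each of the following cases:

1. $m\le k^2$ and $d=O_\varepsilon(k^{3/2})$;
2. $m\ge k^2$ and $d=O_\varepsilon(m/\sqrt k)$;
3. $k^{3/2}\le m\le k^3$ and $d=O_\varepsilon(km^{1/3})$, with all coefficients $O(k/m^{1/3})$.

**Theorem 2 (Necessary dimension).** Every $(k,\gamma)$-separable dictionary satisfies
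$$d\ge\frac{\gamma^2}{5}\min\{m,k^{3/2}\}\qquad\text{and}\qquad d\ge\frac{\gamma^2}{5}\min\{\sqrt{km},k^2\}.$$
If the coefficients in Definition 2 can always be chosen in $[0,L]$, then also
$$d\ge\frac{\gamma^2}{7}\min\{m,k^2/L\}.$$

Combining the theorems, and using an orthonormal dictionary when $m\le k^{3/2}$, gives the following.

**Corollary 1 (Capacity of the optimal encoder).** Fix $\varepsilon$, and let $d^*(m,k)$ be the least dimension of a $(k,\varepsilon)$-accessible dictionary. Then
$$d^*(m,k)=\Theta_\varepsilon(\min\{m,k^{3/2}\})\qquad\text{for } m\le k^2.$$
As $k\to\infty$, we have $d^*(m,k)=o(k^2)$ if and only if $m=o(k^3)$. Both statements also hold for separability at any fixed $\gamma$.

The dependence on coefficient size is sharp as well. For $1\le L\le\sqrt k$ and $m=\lceil(k/L)^3\rceil$, coefficients of size $O(L)$ permit dimension $O(k^2/L)$ and no smaller order. Amplification by a factor $L$ thus saves a factor $L$ in dimension, until $L$ reaches $\sqrt k$.

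### 2.4 Untied readout

For $m\ge k^3$, Theorem 2 restores the quadratic barrier. This conclusion depends on the readout being exactly tied.

**Theorem 3 (Nearly tied probes).** Let $C\ge1$ and $m\le k^C$. There is a $(k,\varepsilon)$-accessible pair $(A,B)$ with
$$d=O_{\varepsilon,C}\big(k^{2-\delta}\big),\qquad \delta=\frac1{100\log_2(2C)} .$$
Recovery is exact, $\operatorname{ReLU}(B^\top Ac)=x$, and $\|b_i-a_i\|\le\varepsilon$ for every $i$.

The table compares the resulting dimensions at fixed accuracy. Full proofs are in Appendices A–C.

| Features | Linear encoding, any probes | Coefficient encoding, tied | Coefficient encoding, untied |
|---|---|---|---|
| $k^{3/2}\le m\le k^2$ | $\Theta(m)$ | $\Theta(k^{3/2})$ | $O(k^{3/2})$ |
| $k^2\le m\le k^3$ | $\Omega(k^2)$ | $\Omega(\sqrt{km})$ and $O(\min\{m/\sqrt k,\,km^{1/3}\})$ | the tied upper bound, and $O(k^{2-\delta})$ |
| $k^3\le m\le k^C$ | $\Omega(k^2)$ | $\Omega(k^2)$ | $O(k^{2-\delta})$ |

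## 3 Constructions: attaining the bounds

### 3.1 Dictionaries from finite geometry

Let $q\ge4$ be a power of two. We use a set $\mathcal O$ of $n$ points in the projective space $\mathrm{PG}(e-1,q)$ that meets every hyperplane in either $t$ or $t_0$ points. Two classical families have this property (see Calderbank & Kantor, 1986):

- An elliptic quadric has $e=4$, $n=q^2+1$, $t=q+1$ and $t_0=1$.
- For every power of two $t$ with $2\le t<q$, there is a maximal arc with $e=3$, $n=qt-q+t$ and $t_0=0$ (Denniston, 1969).

Fix a representative $\xi\in\mathbb F_q^e$ of each point of $\mathcal O$. Let $(u_\alpha)_{\alpha\in\mathbb F_q}$ be unit vectors in $\mathbb R^{q-1}$ with pairwise inner products $-1/(q-1)$. For $v\in V=\mathbb F_q^e$, define
$$a_v=n^{-1/2}\,(u_{v\cdot\xi})_{\xi\in\mathcal O}\in\mathbb R^{n(q-1)}.$$
If $v\ne v'$ and the hyperplane $(v-v')^\perp$ contains $z$ points of $\mathcal O$, then $\langle a_v,a_{v'}\rangle=(qz-n)/(n(q-1))$. Therefore
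$$G=(1-\eta)I+\eta J-N,\qquad \eta=\frac{qt-n}{n(q-1)},\qquad \omega=\frac{q(t-t_0)}{n(q-1)},\tag{2}$$
where $N$ has zero diagonal and entries in $\{0,\omega\}$.

For the quadric, $d\approx q^3$. The positive inner products are about $q^{-2}$, well below $d^{-1/2}$, and the negative ones are about $-1/q$. The full dictionary is unusable, because it contains sets of $q$ vectors that sum to zero. We show that keeping a small constant fraction of the vectors removes all obstructions at once.

**Lemma 3 (Thinning).** Let $N$ be a symmetric matrix indexed by a set $V$ of size $M$, with entries in $[0,\omega]$, where $0<\omega\le1$. Let $2\le n\le M$ be an integer with $\omega\sqrt n\le4$, and suppose $\|N_{TT}\|\le2$ whenever $|T|\le n$. If $16/M\le\theta\le1/2$, there is $V'\subseteq V$ with $|V'|\ge\theta M/2$ such that
$$\|N_{SS}\|^2\le4000\big(\theta+\omega^{1/4}\ln^2M\big)\qquad\text{for all }S\subseteq V',\ |S|\le\theta n .$$

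No logarithm is lost in $|V'|$ or $|S|$. This is why Theorem 1 matches Theorem 2 up to constants.

### 3.2 Dictionaries from tensor powers

For Theorem 3 we first construct vectors whose inner products are all nonnegative. The untied probes then reverse the sign of the interference.

**Lemma 4 (Nonnegative interference).** Let $r\ge2$ be an integer and $p=1+\sqrt{r/2}$. There are $m$ unit vectors in dimension at most $r^2k^{2-1/\log_2r}$ whose Gram matrix $P$ has nonnegative entries and satisfies
$$\|P_{SS}\|\le10^4\,m^{10/p}\log_2(2k)\qquad\text{for all }|S|\le k .$$

The saving has a simple source. Squared inner products of random unit vectors in $\mathbb R^r$ have mean $1/r$, and can be realized in about $r^2/2$ dimensions. Tensor powers turn the factor $1/2$ into a power of $k$.

## 4 Discussion

The gain requires a structured dictionary. Take $m\ge20k$ independent uniform directions. By the Paley–Zygmund inequality, each inner product with $a_1$ exceeds $1/(2\sqrt d)$ with probability at least $3/32$. With high probability $k$ of them do, and Lemma 2 then forces $d\ge\gamma^2k^2/4$. Experiments on random dictionaries therefore cannot reveal the exponent $3/2$.

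Observation noise is handled as in Vompa (2026, Lemma 2). Our probes have bounded norm, so independent centered subgaussian noise $z$ of scale $O(\varepsilon/\sqrt{\log m})$ has $\|B^\top z\|_\infty\le\varepsilon$ with high probability. On that event the error grows by at most $\varepsilon$ for all inputs simultaneously.

### 4.1 Related geometry

The exponent $2/3$ is known for spherical codes. Balla (2023) shows that pairwise inner products at most $o(d^{-2/3})$ allow only $(2+o(1))d$ unit vectors. Codes of Sidel'nikov (1971) attain that exponent with order $d^{4/3}$ vectors. Lemma 2 connects our problem to that one. After it, our lower bound adapts Balla's estimate for negative inner products and uses a cubic positivity argument in the style of Delsarte et al. (1977). A good spherical code need not be separable, as Section 3.1 shows, so the upper bound also needs Lemma 3.

The same exponent appears in the explicit restricted isometries of Kümmerle & Mixon (2026). Restricted isometry alone does not give a one-step readout. Random dictionaries have it at nearly linear sparsity, and they fail Lemma 2.

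The sampling step in Lemma 3 is Maurey's empirical method, used scale by scale as in Haviv & Regev (2016). The recursion in Lemma 4 follows an idea from the study of heavy-tailed matrices (Guédon et al., 2017). Its last step resembles the flat-vector reduction of Bourgain et al. (2011).

### 4.2 Limitations

We do not determine the tied capacity for $k^2<m<k^3$. The bounds there differ by at most a factor of order $k^{1/8}$, attained at $m=k^{9/4}$. Theorem 2 weakens as the margin tends to zero, and we prove no matching lower bound for untied probes.

The constructions need nonnegative features and a one-sided readout, since inactive scores can be very negative. They use randomness and have large constants. We make no claim that trained networks find them.

## 5 Conclusion

The quadratic cost of uniform linear accessibility depends on storing each feature with exactly its own coefficient. Allowing a small correction in $\ell_2$ lowers the matched-filter cost to $\Theta(k^{3/2})$ for $k^{3/2}\le m\le k^2$. Allowing a small correction to the probes as well gives a subquadratic cost for any polynomial number of features.

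## A Necessary dimension

We use the inequality $(\operatorname{tr}F)^2\le\operatorname{rank}(F)\sum_{i,j}F_{ij}^2$, valid for every real square matrix.

### A.1 Linear encoding

Let $F=B^\top A$ and suppose $c=x$ always works. The input $e_i$ gives $F_{ii}\in[2/3,4/3]$. Comparing it with the input $\mathbf 1_{T\cup\{i\}}$ gives $|\sum_{j\in T}F_{ij}|\le2/3$ whenever $i\notin T$ and $|T|\le k-1$.

Splitting by sign, the $k-1$ largest off-diagonal magnitudes in a row sum to at most $4/3$. Every other one is at most $4/(3(k-1))$. Hence $\sum F_{ij}^2=O(m+m^2/k^2)$, while $\operatorname{tr}F\ge2m/3$. This proves (1). ∎

### A.2 Positive interference: proof of Lemma 2

Let $\beta$ be the largest of the sums in the lemma, attained at $(i,S)$. Let $w$ minimize $\|a_i-Aw\|$ among nonnegative vectors supported in $S$, and put $T=\operatorname{supp}w$. The optimality conditions are
$$\langle a_i-Aw,a_j\rangle\le0\quad(j\in S),\qquad\text{with equality for }j\in T .\tag{3}$$
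If $T$ is empty, then $\beta=0$. Otherwise take the coefficients $c$ and scores $s$ that Definition 2 provides for $T$. By (3), $a_i-Aw$ is orthogonal to $A_Tc$, so
$$1-\gamma\ge s_i=\sum_{l\in T}w_ls_l\ge\|w\|_1 .$$
The inequalities in (3) give $G_{ij}^+\le\sum_{l\in T}w_lG_{lj}^+$ for $j\in S$. Summing over $j\in S$ yields $\beta\le(1-\gamma)(1+\beta)$, that is, $\beta\le1/\gamma-1$. ∎

### A.3 Moments of the interference: proof of Theorem 2

Put $g=1/\gamma$, $u=g/k$, and $E_h^\pm=m^{-2}\sum_{i,j}(G_{ij}^\pm)^h$. By Lemma 2, the diagonal entry and the $k$ largest off-diagonal entries in a row of $G^+$ sum to at most $g$. All other entries in that row are at most $u$. Since $|G_{ij}|\le1$ and $m\ge k$,
$$E_h^+\le g/m+u^h\quad(h=1,2,3),\qquad E_1^+\le2u .$$

Both $G$ and its entrywise cube are positive semidefinite, the latter by the Schur product theorem. Their entries therefore have nonnegative sums, so $E_1^-\le E_1^+$ and $E_3^-\le E_3^+$. The trace inequality gives
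$$1/d\le E_2^++E_2^-\le g/m+u^2+E_2^- .\tag{4}$$
We bound $E_2^-$ in three ways.

**First bound.** Fix a row $i$. Let $T$ index its $k$ largest entries $G_{ij}^-$, and let $w$ hold these entries. The symmetric matrix $G^+_{TT}$ has row sums at most $g$, so $\|A_Tw\|^2\le w^\top G_{TT}^+w\le g\|w\|^2$. Then
$$\|w\|^2=-\langle a_i,A_Tw\rangle\le\sqrt g\,\|w\| .$$
Thus $\|w\|^2\le g$, and every remaining entry $G_{ij}^-$ in the row is at most $\sqrt u$. It follows that
$$E_2^-\le g/m+\sqrt u\,E_1^-\le g/m+2u^{3/2}.$$
If $u\le1$, then (4) gives $1/d\le2g/m+3u^{3/2}$. This also holds trivially if $u>1$. The first claim follows.

**Second bound.** By Cauchy–Schwarz,
$$E_2^-\le\sqrt{E_1^-E_3^-}\le\sqrt{2u(g/m+u^3)}\le\sqrt2\,\big(g/\sqrt{km}+u^2\big).$$
Since $g/m\le g/\sqrt{km}$, inequality (4) gives $1/d\le\frac52(g/\sqrt{km}+u^2)$. The second claim follows.

**Third bound.** Suppose the coefficients lie in $[0,L]$. Singletons force $L\ge1$. Let $\mu$ be the $(k-1)$-th largest entry in row $i$ of $G^-$. If $\mu>0$, let $T$ index the $k-1$ largest entries, so that $i\notin T$, and encode $T\cup\{i\}$. Then
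$$1\le s_i\le L-\mu\|c_T\|_1,\qquad k-1\le\sum_{j\in T}s_j\le g\|c_T\|_1 .$$
The last inequality uses $G_{ji}c_i\le0$ for $j\in T$. Hence $\mu\le Lg/(k-1)\le2Lu$.

Using this in place of $\sqrt u$ in the first bound gives $E_2^-\le g/m+4Lu^2$. So $1/d\le2g/m+5Lu^2$, and the third claim follows. ∎

## B Sufficient dimension for the tied readout

### B.1 Cancellation: proof of Lemma 1

The Neumann series gives $c_S=\sum_{h\ge0}(R_{SS})^hx_S\ge x_S$ and
$$\|c-x\|\le\frac{\varepsilon/2}{1-\varepsilon/2}\|x\|\le\varepsilon\|x\| .$$
In particular $\|c\|_1\le\sqrt k\,\|c\|\le2k$, so $\eta\|c\|_1\le\varepsilon$. The score of $i\in S$ is exactly $x_i+\eta\|c\|_1$. The score of $i\notin S$ is $\eta\|c\|_1-(Rc)_i\le\eta\|c\|_1$. This proves accessibility, and exact recovery when $\eta=0$. The coefficient bound follows from $c_i=x_i+(Rc)_i$ on $S$. ∎

### B.2 Thinning: proof of Lemma 3

Call $\tau\in\{1,\frac12,\frac14,\dots\}$ a *level*, and let $\mathcal X=\{x\in\mathbb R^V:x\ge0,\ \|x\|_1\le\sqrt n\}$. The hypotheses imply $M\ge32$.

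**Step 1: a small family approximates all level sets.** Fix a level $\tau$, and put
$$\ell=\lceil96\ln M/\tau\rceil,\qquad \mu=\frac{\ell\tau}{\omega\sqrt n}\ge24\ln M .$$
Add a dummy index $*$ with $N_{j*}=0$. Each sequence $(i_1,\dots,i_\ell)$ in $V\cup\{*\}$ defines
$$Z_j=\omega^{-1}\sum_{h=1}^{\ell}N_{ji_h},\qquad W=\{j\in V:Z_j>\mu/2\}.$$
Let $\mathcal W_\tau$ be the family of these sets. Its size is at most $(M+1)^\ell\le\exp(200\ln^2M/\tau)$.

Given $x\in\mathcal X$, put $y=Nx$. Draw the $i_h$ independently, choosing $i$ with probability $x_i/\sqrt n$ and $*$ otherwise. Then $Z_j$ is a sum of independent variables in $[0,1]$ with mean $\mu y_j/\tau$. The Chernoff bounds give
$$\mathbb P(Z_j\le\mu/2)\le e^{-\mu/8}\ \text{ if }y_j\ge\tau,\qquad \mathbb P(Z_j>\mu/2)\le e^{-\mu/12}\ \text{ if }y_j<\tau/4 .$$
Both are at most $M^{-2}$. By a union bound over $j$, some $W\in\mathcal W_\tau$ satisfies
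$$\{j:y_j\ge\tau\}\subseteq W\subseteq\{j:y_j\ge\tau/4\}.$$

**Step 2: choosing $V'$.** Keep each element of $V$ independently with probability $\theta$. For a fixed set $W$ we have $\mathbb E\,e^{|W\cap V'|}\le e^{2\theta|W|}$. Hence
$$\mathbb P\big(|W\cap V'|>2\theta|W|+201\ln^2M/\tau\big)\le\exp(-201\ln^2M/\tau).$$
Summing over all levels and all $W\in\mathcal W_\tau$ gives at most $\sum_\tau\exp(-\ln^2M/\tau)<1/4$. Also $\mathbb P(|V'|<\theta M/2)\le e^{-\theta M/8}\le e^{-2}$.

Fix a set $V'$ for which none of these events occurs. By Step 1, for every $x\in\mathcal X$, with $y=Nx$, and for every level $\tau$,
$$\#\{j\in V':y_j\ge\tau\}\le2\theta\,\#\{j\in V:y_j\ge\tau/4\}+201\ln^2M/\tau .\tag{5}$$

**Step 3: small coordinates of an eigenvector.** Let $S\subseteq V'$ be nonempty with $|S|\le\theta n$, and let $\rho=\|N_{SS}\|\le2$. By Perron–Frobenius, $N_{SS}$ has a nonnegative unit eigenvector $x$ with eigenvalue $\rho$. Extend it by zero. Then $x\in\mathcal X$, and $y=Nx$ equals $\rho x$ on $S$.

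Let $H\subseteq V$ index the $\lfloor n/2\rfloor$ largest entries of $y$. Since $|H\cup S|\le n$, we have $\|y_H\|\le2$. Every entry outside $H$ is therefore at most $4/\sqrt n$.

Let $U=\{j\in S:y_j\ge\omega^{1/4}\}$. The indices $j\in S\setminus U$ with $y_j\le32/\sqrt n$ contribute at most $1024\theta$ to $\sum y_j^2$. Every other $j\in S\setminus U$ satisfies $\tau\le y_j<2\tau$ for a level with $16/\sqrt n<\tau<\omega^{1/4}$. At these levels $\{j:y_j\ge\tau/4\}\subseteq H$. By (5), their total contribution is at most
$$\sum_\tau4\tau^2\Big(2\theta\,\#\{j\in H:y_j\ge\tau/4\}+\frac{201\ln^2M}{\tau}\Big)\le8\theta\cdot\frac{64}{3}\|y_H\|^2+1608\,\omega^{1/4}\ln^2M .$$
Here we used $\sum_{\tau\le4y_j}\tau^2\le\frac{64}3y_j^2$. Altogether,
$$\sum_{j\in S\setminus U}y_j^2\le1707\,\theta+1608\,\omega^{1/4}\ln^2M .\tag{6}$$

**Step 4: large coordinates.** Since $\|y_S\|\le2$, we have $|U|\le4/\sqrt\omega$. Hence $\|N_{UU}\|\le\omega|U|\le4\sqrt\omega$. All terms of $x^\top Nx$ are nonnegative, so
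$$\rho=x^\top Nx\le\|N_{UU}\|+2\sum_{j\in S\setminus U}x_jy_j .$$
Multiplying by $\rho\le2$ and using $\rho x_j=y_j$ gives $\rho^2\le8\sqrt\omega+2\sum_{j\in S\setminus U}y_j^2$. Together with (6), this proves the lemma. ∎

### B.3 Choice of parameters: proof of Theorem 1

For the quadric, $\eta=1/n$ and $\omega\le1/(q-1)$. For the arc, $qt/2\le n\le qt\le q^2$, so $\omega\le2/(q-1)$, and $\eta=(q-t)/(n(q-1))$. In both cases
$$0<\eta\le1/n\le1/q,\qquad \omega\le4/q,\qquad \omega\sqrt n\le4 .$$

Since $G$ is positive semidefinite, (2) gives $N\preceq I+\eta J$. The norm of a symmetric nonnegative matrix is its largest eigenvalue. Hence $\|N_{TT}\|\le1+\eta|T|\le2$ for $|T|\le n$.

Apply Lemma 3 with $\theta=\varepsilon^2/128000$ and $M=q^e\le q^4$. For $q\ge q_0(\varepsilon)$, it gives at least $\theta q^e/2$ columns on which $\|N_{SS}\|\le\varepsilon/4$ for all $|S|\le\theta n$. We may also assume $\eta\le\varepsilon/4$. Suppose that
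$$k\le\theta n,\qquad m\le\theta q^e/2 .\tag{7}$$
Then $\eta\le\theta/k\le\varepsilon/(2k)$, and Lemma 1 applies to any $m$ of these columns with $R=\eta I+N$. The coefficients are at most $1+8k/q$. It remains to arrange (7).

*Part 1.* Use the quadric, with $q$ the least power of two such that $q\ge q_0$ and $\theta q^2\ge2k$. Then (7) holds for $m\le k^2$, and $d\le q^3=O_\varepsilon(k^{3/2})$.

*Part 2.* Place $\lceil m/k^2\rceil$ copies of the dictionary with $k^2$ features in orthogonal subspaces, and keep $m$ columns. Encode in each copy separately.

*Part 3.* Use the arc. Let $q$ be the least power of two with $q\ge\max\{q_0,8m^{1/3}/\theta\}$. Let $t$ be the least power of two with $t\ge\max\{2,2k/(\theta q)\}$.

Since $m\ge k^{3/2}$, we have $q^2\ge64k/\theta^2$, so $t\le\max\{2,4k/(\theta q)\}<q$. Condition (7) holds because $n\ge qt/2$ and $q^3\ge2m/\theta$. Using $m\le k^3$,
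$$d\le q^2t\le\max\{2q^2,4kq/\theta\}=O_\varepsilon(km^{1/3}),\qquad 1+8k/q\le2k/m^{1/3}.$$
This proves the theorem. ∎

## C Sufficient dimension for the untied readout

### C.1 Nonnegative interference: proof of Lemma 4

**The vectors.** For $\sigma\in\{\pm1\}^r$, let $\psi(\sigma)$ have one coordinate $r^{-1/2}$ and the coordinates $\sqrt2\,\sigma_a\sigma_b/r$ for $a<b$. Its dimension is $1+\binom r2\le r^2/2$, and
$$\langle\psi(\sigma),\psi(\sigma')\rangle=(\langle\sigma,\sigma'\rangle/r)^2 .$$
Put $\ell=\lceil\log_rk\rceil$ and $\phi=\psi(\sigma^1)\otimes\dots\otimes\psi(\sigma^\ell)$, with independent uniform $\sigma^1,\dots,\sigma^\ell$. Let $\phi_1,\dots,\phi_m$ be independent copies of $\phi$. They are unit vectors with nonnegative inner products, in dimension at most $(r^2/2)^\ell\le r^2k^{2-1/\log_2r}$.

**Moments.** Bonami's inequality (1970) states that, for $p\ge2$, a real function on the discrete cube satisfies
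$$\|f\|_{L^p}^2\le\sum_\alpha(p-1)^{|\alpha|}\hat f(\alpha)^2 .$$
The coordinates of $\phi$ are multiples of distinct Walsh monomials. A coordinate of degree $2h$ has squared magnitude $r^{-\ell}(2/r)^h$. Since $(p-1)^2=r/2$, every fixed vector $y$ satisfies
$$\|\langle y,\phi\rangle\|_{L^p}\le r^{-\ell/2}\|y\|\le\|y\|/\sqrt k .\tag{8}$$

**Few large correlations.** Put $\lambda=m^{5/p}$. For nonempty $U\subseteq[m]$ let $y_U=\sum_{i\in U}\phi_i$. Call $j\notin U$ *heavy for $U$* if $\langle y_U,\phi_j\rangle>\lambda\|y_U\|/\sqrt k$.

Conditionally on $(\phi_i)_{i\in U}$, these events are independent. By (8) and Markov's inequality, each has probability at most $m^{-5}$. The probability that some set of size $u$ has at least $u/2$ heavy indices is therefore at most $m^u(m^{-4})^{\lceil u/2\rceil}\le m^{-u}$. Since $\sum_{u=1}^km^{-u}<1$, we can fix an outcome in which every nonempty $U$ with $|U|\le k$ has fewer than $|U|/2$ heavy indices.

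**Sums over rectangles.** Put $\Lambda=\max_{|S|\le k}\|P_{SS}\|\ge1$ and $\alpha=\lambda\sqrt{\Lambda/k}$. Let $e(U,T)$ be the sum of $P_{ij}$ over $i\in U$ and $j\in T$ with $i\ne j$. We claim that
$$e(U,T)\le4\alpha|T|\sqrt{|U|}\qquad\text{for disjoint }U,T\text{ with }|U|\le|T|\le k .\tag{9}$$

We induct on $|U|$, the empty case being trivial. Since $\|y_U\|^2\le\Lambda|U|$, each $j\in T$ that is not heavy for $U$ contributes at most $\alpha\sqrt{|U|}$. The heavy indices in $T$ form a set $T'$ with $|T'|<|U|/2$. The induction hypothesis for $(T',U)$ gives
$$e(U,T)\le\alpha|T|\sqrt{|U|}+4\alpha|U|\sqrt{|U|/2}\le(1+2\sqrt2)\,\alpha|T|\sqrt{|U|},$$
which proves (9).

For a uniformly random subset $U$ of a set $W$ with $|W|\le k$, we then have
$$e(W,W)=4\,\mathbb E\,e(U,W\setminus U)\le16\alpha|W|^{3/2}.\tag{10}$$

**Operator norm.** Take $S$ attaining $\Lambda$, and a nonnegative unit eigenvector $x$ of $P_{SS}$ with eigenvalue $\Lambda$. Relabel so that $x_1\ge x_2\ge\cdots$. Split $S$ into blocks $S_a=\{i\in S:2^a\le i<2^{a+1}\}$ for $0\le a\le\log_2|S|$, and put $\nu_a=2^{a/2}x_{2^a}$. Monotonicity gives $\sum_a\nu_a^2\le2$.

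By (9) and (10), $e(S_a,S_b)\le16\alpha\,2^b2^{a/2}$ for $a\le b$. Hence, by Cauchy–Schwarz,
$$\Lambda-1\le32\alpha\sum_{a\le b}\nu_a\nu_b2^{b/2}\le32\alpha\cdot\sqrt{2\log_2(2k)}\cdot2\sqrt k\le91\lambda\sqrt{\Lambda\log_2(2k)} .$$
It follows that $\Lambda\le92^2\lambda^2\log_2(2k)$, which proves the lemma. ∎

### C.2 Reversing the sign: proof of Theorem 3

Take the vectors $\phi_i$ from Lemma 4. Let $\Lambda_0=10^4m^{10/p}\log_2(2k)$ and $\mu=\varepsilon^2/(16\Lambda_0)$. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_m$ in dimension $O(\mu^{-2}\log m)$ with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$. Define
$$a_i=\frac{\phi_i\otimes(v_i,\sqrt\mu)}{\sqrt{1+\mu}},\qquad b_i=\frac{\sqrt{1+\mu}}{1-\mu}\;\phi_i\otimes(v_i,-\sqrt\mu).$$
Then $\|a_i\|=1$ and
$$\langle b_i,a_j\rangle=P_{ij}\,\frac{\langle v_i,v_j\rangle-\mu}{1-\mu}.$$

Thus $B^\top A=I-R$, where $R$ has zero diagonal and $0\le R_{ij}\le4\mu P_{ij}$. The operator norm is monotone in the entries of a nonnegative matrix, so $\|R_{SS}\|\le4\mu\Lambda_0\le\varepsilon/2$ for $|S|\le k$. Lemma 1 with $\eta=0$ gives accessibility and exact recovery. The probes satisfy
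$$\|b_i-a_i\|^2=\Big(\frac{1+\mu}{1-\mu}\Big)^2-1=\frac{4\mu}{(1-\mu)^2}\le\varepsilon^2 .$$

Since $20/p\le29/\sqrt r$, the dimension is
$$d=O\big(\varepsilon^{-4}r^2\,k^{2-1/\log_2r}\,m^{29/\sqrt r}\log^3m\big).$$
Choose $r=\lceil(174C)^4\rceil$. Using $\log_2r\le3r^{1/4}$,
$$\frac{29C}{\sqrt r}\le\frac1{6r^{1/4}}\le\frac1{2\log_2r}.$$
For $m\le k^C$ we obtain $d=O_{\varepsilon,C}(k^{2-1/(2\log_2r)}\log^3k)$. Finally, $\log_2r\le31\log_2(2C)$, so $1/(2\log_2r)>\delta$ and the logarithmic factor is absorbed. ∎
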